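# A square-root law for adversarial attacks in consensus-based multi-agent reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based multi-agent reinforcement learning (MARL) is usually defended by limiting the weight that adversaries obtain in the consensus. We show that this is not sufficient, and we determine how many adversaries a team of $N$ agents can tolerate. A single adversary with weight $1/N$ can still drive the standard actors of a weakly coupled team to any deterministic policy. A different actor, which keeps the rewards private, limits the stationarity gap caused by $f$ adversaries to $O(f/\sqrt N)$, and this order is optimal among all algorithms. For gradient-dominated problems and polynomially many samples, the same law governs the loss of return, up to a logarithmic factor. Efficient cooperative learning therefore breaks down at about $\sqrt N$ adversaries, even with a trusted coordinator that sees every reward.

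## I. Introduction

In cooperative MARL with private rewards, each agent controls its own action and observes its own reward, while the team seeks to maximize the average return. The algorithms of Zhang et al. [1] estimate the team-average reward by consensus and let every agent improve its own policy with a gradient step. Figura, Kosaraju, and Gupta [2] showed that one agent that skips the consensus step can impose its objective on the entire network. They asked whether consensus-based MARL can be made resilient to false rewards, arbitrary updates, and changing policies while the rewards stay private.

Most subsequent work repairs the consensus step. Trimming and projection yield convergence to a neighborhood of the desired limit [3], [4], but the size of this neighborhood is hard to characterize. Exact policy evaluation is impossible when agents are adversarial [5], although exact convergence can be recovered when only links are attacked [6]. Attacks on actions are treated in [7] for a centralized learner with public rewards, at a cost that grows with the number of joint actions.

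In federated learning, a constant fraction of adversaries can be tolerated, with the error measured by the Euclidean norm of the gradient [8], [9]. Since $f$ adversaries can be prevented from moving an average of bounded rewards by more than $f/N$, one might expect the same tolerance in MARL.

In this paper, we prove that the correct scale is $f/\sqrt N$.

1. With perfect averaging and a perfect critic, one adversary that reports rewards in $[0,1]$ still dictates the policy of the standard actors in a weakly coupled team of any size (Theorem 1).
2. A decentralized algorithm with private rewards reaches a stationarity gap of $O(f/\sqrt N)$ with polynomially many samples. It allows arbitrary messages, and policy changes of bounded physical effect. Under gradient domination, its loss of return is also $O(f/\sqrt N)$ (Theorem 2).
3. Every algorithm has a worst-case gap of at least $f/(10\sqrt N)$, whatever its sample size (Theorem 3).
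4. Once $f$ exceeds a multiple of $\log N$, the bound on the loss of return is also optimal up to a factor of $\log N$. With $f=N^{1/2+\delta}$, some problems that are otherwise learnable in polynomial time force a constant loss on every algorithm that uses at most $\exp(N^{2\delta}/\log N)$ samples (Theorem 4).

Both lower bounds apply to centralized algorithms that see all individual rewards. Hence, privacy and decentralization cost at most a logarithmic factor in resilience.

Several of our tools have precedents. The attack in Theorem 1 is related to divide-and-conquer incentives [10], the price of uncertainty [11], and the steering of learners by individual payments [12]. Our actor combines mutation-biased learning [13] with the logarithmic barrier used in [14], [15]. The principle that few independent players can be pivotal at once appears in [16]. Indistinguishable sets of adversaries are used in [5], [17].

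Square-root amplification of the error of a single value oracle is also known [18], [19], and we borrow the hiding argument of [18]. Those lower bounds do not apply here, because our learner receives $N-f$ uncorrupted reward signals that determine the objective exactly. The construction behind Theorem 4 overcomes this difficulty.

Section II defines the model and the objective. Section III contains the assumptions, the algorithm, and all proofs. Section IV works out an example.

*Notation.* We write $\mathbb 1\{\cdot\}$ for an indicator and $(b,a^{-i})$ for the joint action $a$ with entry $i$ replaced by $b$. Logarithms are natural, and $\sigma(\theta)=1/(1+e^{-\theta})$.

## II. Background

### A. Networked Markov decision process

The agents $\mathcal N=\{1,\dots,N\}$ are divided into cooperative agents $\mathcal N^+$ and an unknown set $\mathcal N^-$ of at most $f$ adversaries. The state space $\mathcal S$ and the action sets $\mathcal A^i$ are finite. The initial distribution is $\rho$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

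The adversaries have an arbitrary and unknown nominal stationary policy. We average it into the transition probabilities $p(s'|s,a)$ and the rewards $r^i(s,a)\in[0,1]$, so that $a=(a^i)_{i\in\mathcal N^+}$. Departures from the nominal policy are covered by Assumption 2.

Agent $i$ acts on an observation $o^i(s)\in\mathcal O^i$, which may be the full state or a local part of it. The network policy is $\pi(a|s)=\prod_i\pi^i(a^i|o^i(s))$. We let $M=\max_i|\mathcal O^i||\mathcal A^i|$ denote the size of the largest individual policy table.

### B. Objective

With $r=|\mathcal N^+|^{-1}\sum_{i\in\mathcal N^+}r^i$, the cooperative agents maximize

$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1].$$

We call $J^*-J(\pi)$ the *loss*, where $J^*=\max_\pi J(\pi)$. Gradient methods generally find only stationary points, so we also use the *stationarity gap*

$$G(\pi)=\max_{\pi'}\langle\nabla J(\pi),\pi'-\pi\rangle,$$

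where the gradient is taken with respect to the policy tables. A problem is *$C$-gradient dominated* if

$$J^*-J(\pi)\le C\,G(\pi)\quad\text{for all }\pi.\tag{1}$$

This is the standard condition for global convergence of policy gradient methods [14]. For example, it holds when each agent controls its own MDP. In that case $C$ depends only on $\gamma$ and the individual distribution mismatch coefficients.

Let $d_\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$, and let $q_\pi$ be $(1-\gamma)$ times the action-value function of $r$. Define

$$g^i(o,b)=\sum_{s:\,o^i(s)=o}d_\pi(s)\Big(\mathbb E[q_\pi(s,a)\mid a^i=b]-\mathbb E[q_\pi(s,a)]\Big),$$

where $a\sim\pi(\cdot|s)$. We call an array $v=(v^i(o,b))$ *tangent* if $\sum_bv^i(o,b)=0$ for all $i,o$. The policy gradient theorem gives, for tangent $v$,

$$\langle\nabla J,v\rangle=H\langle g,v\rangle,\qquad G(\pi)=H\sum_{i,o}\max_b g^i(o,b).\tag{2}$$

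With one state, $J(\pi)=\mathbb E\,r(a)$ and

$$G(\pi)=\sum_i\max_b\mathbb E\big[r(b,a^{-i})-r(a)\big].\tag{3}$$

**Remark.** The sum over agents in (3) is essential. If $r^i$ depends only on $a^i$, then $G$ equals the loss. In contrast, the largest individual gain is then $O(1/N)$ and the Euclidean norm of the gradient is $O(1/\sqrt N)$ at every policy, including the worst one.

## III. Multi-agent learning under adversarial attacks

### A. Assumptions

We let $\mathcal F_t$ denote the entire history up to and including $(s_t,a_t)$.

**Assumption 1.** Training consists of episodes started from $\rho$. The cooperative agents draw their actions independently with fresh randomness. The adversaries may collude and choose their actions and messages as arbitrary functions of the history, including $a_t$.

**Assumption 2.** Given $\mathcal F_t$, the law of $s_{t+1}$ is within total variation distance $\kappa$ of $p(\cdot|s_t,a_t)$. The conditional mean of the average cooperative reward is within $\kappa$ of $r(s_t,a_t)$.

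**Assumption 3.** After step $t$, a consensus protocol gives each $i\in\mathcal N^+$ a number $y_t^i\in[0,1]$. There is a random variable $y_t$ such that

$$|y_t^i-y_t|\le\varepsilon/\sqrt N,\qquad\big|\mathbb E[y_t\mid\mathcal F_t]-r(s_t,a_t)\big|\le\varepsilon+\kappa.$$

Assumption 2 holds with $\kappa=0$ if the adversaries keep any stationary policy. It places no restriction on their behavior if their actions affect rewards and transitions by at most $\kappa$.

Assumption 3 can be enforced with $\varepsilon=f/N$ by two classical results.

- In a complete synchronous network with private authenticated links and $N\ge3f+1$, any function of finite inputs can be computed securely. All cooperative agents obtain the output, while $f$ adversaries can only choose their own inputs and learn nothing beyond the output [20].
- Such links can be simulated on any undirected $(2f+1)$-connected network of private authenticated links [21].

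Let each cooperative agent input a random bit whose mean is its reward, and let $y_t$ be the fraction of the $N$ inputs that equal one. Then $y_t^i=y_t$, and $y_t$ differs from the average cooperative bit by at most $f/N$. Nothing else about the rewards is disclosed.

If privacy is not needed and the graph is complete, it suffices to average the received bits and run the approximate agreement protocol of [22]. For $N\ge3f+1$, its outputs are arbitrarily close to one another and lie within the range of the cooperative inputs.

### B. MARL algorithm

Our actor follows a sampled natural gradient and adds a small drift toward the uniform policy. It uses Monte Carlo returns, as in [23], in place of a critic. Define

$$\psi^i(s,a)(o,b)=\mathbb 1\{o^i(s)=o\}\big(\mathbb 1\{a^i=b\}-\pi^i(b|o)\big),\qquad\psi_t=\psi(s_t,a_t).$$

> **Algorithm 1: Resilient consensus MARL (agent $i$)**
>
> **Initialize** $\pi_0^i(\cdot|o)$ to be uniform for all $o$.
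>
> **For** episodes $k=0,\dots,K-1$:
>
> 1. **Act** according to $\pi_k^i$ at times $t=0,\dots,L-1$.
> 2. **Consensus step:** obtain $y_t^i$ after each time step.
> 3. **Compute** $U^i=(1-\gamma)^2\sum_{t<L}\gamma^t y_t^i\sum_{l\le t}\psi_l^i$.
> 4. **Update actor** entrywise: $\pi_{k+1}^i=\pi_k^i+\alpha\big[U^i+\tau(1-|\mathcal A^i|\pi_k^i)\big]$.

An agent needs neither the actions nor the policies of the other agents.

### C. Convergence analysis

We first show why the actor has to change. Consider the actor of [1], [2] with all estimation and consensus errors removed. There is one adversary, $\mathcal N^+=\{1,\dots,N-1\}$, the actions are binary, and $\pi^i(1|s)=\sigma(\theta^i(s))$.

At time $t$, the adversary reports a reward function $r_t^-$ with values in $[0,1]$. Every agent knows the exact average $\bar r_t=(\sum_{i\in\mathcal N^+}r^i+r_t^-)/N$ and its exact value function $V_t$ under the current policy. Along one trajectory, the agents update

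$$\theta^i_{t+1}(s_t)=\Gamma\Big[\theta^i_t(s_t)+\alpha_t\big(\bar r_t(s_t,a_t)+\gamma V_t(s_{t+1})-V_t(s_t)\big)\big(a_t^i-\pi_t^i(1|s_t)\big)\Big].\tag{4}$$

Here $\Gamma$ projects onto $[-B,B]$, and the deterministic step sizes satisfy $\alpha_t\ge0$ and $\sum_t\alpha_t^2<\infty$. We call the team *weakly coupled* if, for all $\pi,s,a$, changing one entry of $a$ changes the total cooperative action value $(N-1)Hq_\pi(s,a)$ by at most $1/5$.

**Theorem 1.** Let the team be weakly coupled and let $\log(10N)\le B\le\infty$. For every deterministic target policy $a^\dagger$, there is a reporting strategy with the following property. From any initialization, almost surely,

$$\pi_t^i\big(a^{\dagger i}(s)\mid s\big)\to\sigma(B)$$

for every $i\in\mathcal N^+$ and every state with $\sum_t\alpha_t\mathbb 1\{s_t=s\}=\infty$.

*Proof.* Relabel the actions so that the target is always $1$. Fix $s$ and write $p^i=\pi_t^i(1|s)$. Let $k=k_t(s)$ be the first index with $p^k<1-1/(10N)$, and let $k=N-1$ if there is none. The adversary reports

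$$r_t^-(s,a)=\frac{1+h(a)-\mathbb E_{\pi_t(\cdot|s)}h}{2},\qquad h(a)=a^1\cdots a^{k-1}\,\frac{1+a^k}{2}.$$

This reward lies in $[0,1]$ and has mean $1/2$ in every state. Its action-value function is therefore $r_t^-$ plus a constant. Since $\prod_{j<k}p^j\ge9/10$, every $i\le k$ satisfies

$$\mathbb E[r_t^-\mid a^i=1]-\mathbb E[r_t^-\mid a^i=0]\ge9/40.$$

The cooperative action values contribute at least $-8/40$ to the corresponding difference. Thus, whenever $s_t=s$ and $i\le k_t(s)$, the increment in (4) before projection has conditional mean at least

$$\alpha_t\,p^i(1-p^i)/(40N).\tag{5}$$

The centered increments sum to a martingale $m_t$. It converges almost surely because its increments are $O(\alpha_t)$.

We show $\theta_t^i(s)\to B$ by induction on $i$. If this holds for all smaller indices, then eventually $k_t(s)\ge i$, because $\sigma(B)>1-1/(10N)$. From then on, (5) applies at every visit to $s$.

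If $B=\infty$, then $\theta_t^i(s)-m_t$ is eventually nondecreasing, so $\theta_t^i(s)$ has a limit in $(-\infty,\infty]$. A finite limit is impossible, since the terms (5) would then have an infinite sum.

If $B<\infty$, the terms (5) are at least $c\alpha_t$ for some $c>0$. For large $l$, as long as the parameter stays below $B$ after time $l$,

$$\theta_t^i(s)\ge\theta_l^i(s)+c\sum_{j=l}^{t-1}\alpha_j\mathbb 1\{s_j=s\}+m_t-m_l.$$

Hence, the parameter returns to $B$ infinitely often, and the depth of its excursions tends to zero. ∎

The attack works because every captured agent is pivotal for the same unit of reward. This requires nearly deterministic policies, which the drift in Algorithm 1 counteracts.

**Theorem 2.** Let Assumptions 1–3 hold, and let $\beta>0$ satisfy $4(\varepsilon+H\kappa)\le\beta\le\min\{1,\sqrt{N/M}\}$. Set

$$\tau=\frac{\beta}{\sqrt{NM}},\qquad L=\Big\lceil2H\log\frac2\beta\Big\rceil,\qquad\Lambda=32HN^2+\frac{16NM}{\tau},\qquad\alpha=\frac{\beta^2}{\Lambda}.$$

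For every attack and every $K\ge2\Lambda/\beta^4$, Algorithm 1 satisfies

$$\frac1K\sum_{k<K}\mathbb E\,G(\pi_k)\le2H\beta\sqrt{NM}.\tag{6}$$

For $\varepsilon=f/N$, $\kappa=0$, and $\beta=4f/N$, the right-hand side equals $8H\sqrt M\,f/\sqrt N$. Under (1), the expected loss of a uniformly chosen iterate is at most $C$ times the bound.

*Proof.* Define

$$\Phi(\pi)=\frac{J(\pi)}H+\tau\sum_{i,o,b}\log\pi^i(b|o),$$

$$z^i(o,b)=g^i(o,b)+\tau\Big(\frac1{\pi^i(b|o)}-|\mathcal A^i|\Big).$$

By (2), $\langle\nabla\Phi,v\rangle=\langle z,v\rangle$ for tangent $v$. Products and quotients of arrays are taken entrywise. We put $Z(\pi)=\sum\pi z^2$ and $\|x\|^2=\sum x^2/\pi$, with sums over $(i,o,b)$. The proof has four parts:

1. **Lemma 1:** a bounded common signal has bounded total effect on the actors.
2. **Lemma 2:** the bias of the entire network's update has norm at most $\beta$.
3. **Lemma 3:** $Z$ is at most $3\beta^2$ on average.
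4. **Lemma 4:** $Z$ controls the gap.

We will use

$$(1-\gamma)^2\sum_{t\ge0}\gamma^t(t+1)=1,\qquad(1-\gamma)^2\sum_{t\ge0}\gamma^t(t+1)^2\le2H.\tag{7}$$

**Lemma 1.** For a function $h$ of the joint action, let $T_sh=\mathbb E_{a\sim\pi(\cdot|s)}[h(a)\psi(s,a)]$. Then $\|T_sh\|^2\le\operatorname{Var}h$.

*Proof.* Let $h_i(b)=\mathbb E[h\mid a^i=b]-\mathbb Eh$. The only nonzero entries of $T_sh$ are $\pi^i(b|o^i(s))h_i(b)$, so $\|T_sh\|^2=\sum_i\mathbb Eh_i(a^i)^2$. The variables $h_i(a^i)$ are independent and centered, and $\mathbb E[(h-\mathbb Eh)h_i]=\mathbb Eh_i^2$. Therefore,

$$0\le\mathbb E\Big(h-\mathbb Eh-\sum_ih_i\Big)^2=\operatorname{Var}h-\sum_i\mathbb Eh_i^2.\qquad∎$$

**Lemma 2.** Conditionally on the history before an episode with policy $\pi$, we have $\mathbb EU=\pi g+e$ with $\|e\|\le\beta$.

*Proof.* Fix $l\le t<L$. Let $P_l$ be the law of $s_l$ in the nominal model. In that model, let $h_s(a)=\mathbb E[r(s_t,a_t)\mid s_l=s,a_l=a]$. Under attack, let $\tilde P_l$ be the law of $s_l$ and let $\tilde h_s(a)=\mathbb E[y_t\mid s_l=s,a_l=a]$.

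Couple the two processes one transition at a time. By Assumptions 2 and 3,

$$\sum_s|\tilde P_l(s)-P_l(s)|\le2\kappa l,\qquad|\tilde h_s-h_s|\le\varepsilon+\kappa+\kappa(t-l),$$

where the second bound holds whenever $\tilde P_l(s)>0$. By Assumption 1, $\mathbb E[y_t\psi_l]=\sum_s\tilde P_l(s)T_s\tilde h_s$. Its nominal counterpart is $Y_{l,t}=\sum_sP_l(s)T_sh_s$. Lemma 1 gives $\|T_sh_s\|\le1/2$ and $\|T_s(\tilde h_s-h_s)\|\le\max|\tilde h_s-h_s|$. Hence,

$$\|\mathbb E[y_t\psi_l]-Y_{l,t}\|\le\varepsilon+\kappa(t+1).$$

Next, apply Lemma 1 to the conditional mean of $y_t^i-y_t$ given $(s_l,a_l)$. It shows that replacing $y_t$ by $y_t^i$ changes the block of agent $i$ by at most $\varepsilon/\sqrt N$ in norm. All blocks together change by at most $\varepsilon$.

Sum over $l\le t<L$ with weights $(1-\gamma)^2\gamma^t$. By (7), these errors total at most $2\varepsilon+2H\kappa\le\beta/2$.

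The untruncated nominal sum is

$$(1-\gamma)^2\sum_{l\ge0}\sum_{t\ge l}\gamma^tY_{l,t}=\sum_sd_\pi(s)\,T_sq_\pi(s,\cdot)=\pi g.$$

Its terms with $t\ge L$ have total norm at most $\frac12\gamma^L(1+L/H)\le e^{-L/(2H)}\le\beta/2$. ∎

**Lemma 3.** Every $\pi_k$ is a policy with entries at least $\tau/2$, and $K^{-1}\sum_{k<K}\mathbb EZ(\pi_k)\le3\beta^2$.

*Proof.* Write $\pi_{k+1}=\pi_k+\alpha v$, and note that $v$ is tangent and $\tau|\mathcal A^i|\le1$. By (7) and $y_t^i\in[0,1]$, we have

$$U\ge-\pi_k,\qquad|v^i(o,b)|\le2,\qquad\sum_b|v^i(o,b)|\le4.$$

Thus, $\pi_{k+1}\ge(1-2\alpha)\pi_k+\alpha\tau$. Since $\alpha\le1/2$ and $\pi_0\ge\tau$, the first claim follows by induction.

We next bound the second derivative of $\Phi(\pi_k+xv)$ for $x\in[0,\alpha]$. The nominal probability of a trajectory up to time $t$ contains at most $N(t+1)$ policy factors, each affine in $x$. Differentiating two of them and summing absolute values over trajectories gives at most $4^2$. The second derivative of $\mathbb Er(s_t,a_t)$ is therefore at most $16N^2(t+1)^2$ in magnitude. By (7), that of $J/H$ is at most $32HN^2$.

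The logarithmic terms contribute at most $\tau NM\cdot2^2/(\tau/2)^2=16NM/\tau$. The total is at most $\Lambda$.

By Lemma 2, the conditional mean of $v$ is $\pi_kz+e$. The Cauchy–Schwarz inequality gives

$$\langle z,\pi_kz+e\rangle\ge Z-\beta\sqrt Z\ge(Z-\beta^2)/2.$$

Taylor's formula now yields

$$\mathbb E[\Phi(\pi_{k+1})-\Phi(\pi_k)]\ge\frac\alpha2\big(\mathbb EZ(\pi_k)-\beta^2-\alpha\Lambda\big).$$

The uniform policy maximizes the logarithmic terms, so $\Phi(\pi_K)-\Phi(\pi_0)\le1$. Summing over $k$ bounds the average of $\mathbb EZ(\pi_k)$ by $\beta^2+\alpha\Lambda+2/(\alpha K)\le3\beta^2$. ∎

**Lemma 4.** Every policy with positive entries satisfies $G(\pi)\le H\big(\tau NM+Z(\pi)/(4\tau)\big)$.

*Proof.* Fix $(i,o,b)$ and let $x=g^i(o,b)-\tau|\mathcal A^i|$. At this entry, $\pi z^2=\pi(x+\tau/\pi)^2\ge4\tau x$. Consequently,

$$\max_bg^i(o,b)\le\tau|\mathcal A^i|+\frac1{4\tau}\sum_b\pi^i(b|o)\,z^i(o,b)^2.$$

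Sum over $(i,o)$ and use (2). ∎

Lemmas 3 and 4 bound the left-hand side of (6) by $H(\tau NM+3\beta^2/(4\tau))=\frac74H\beta\sqrt{NM}$. This completes the proof of Theorem 2. ∎

**Remark.** The number of samples $KL$ is polynomial in $N$, $M$, $H$, and $1/\beta$. If the adversaries are identified and their reports are discarded, then $\varepsilon=0$. For $\kappa=0$, Theorem 2 then solves every $C$-gradient-dominated problem to any accuracy with polynomially many samples.

### D. Lower bounds

We now show that no other design does substantially better. It suffices to consider one state and binary actions, so $M=2$.

A *learner* is any randomized centralized procedure that adaptively tries joint actions, sees all $N$ individual rewards after each trial, and outputs a policy $\hat\pi$. An adversary is *passive* if its action has no effect and it behaves exactly like a cooperative agent with some fixed reward function in $[0,1]$. Against passive adversaries, a learner can simulate any distributed algorithm on any graph.

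**Theorem 3.** Let $1\le f\le N/8$. For every learner, with any number of trials, there is a problem with $f$ passive adversaries on which

$$\mathbb E\,G(\hat\pi)\ge\frac f{10\sqrt N}.$$

*Proof.* Form four groups of $f$ agents, and call the other $n=N-4f\ge N/2$ agents workers. Let $X$ be the sum of the workers' actions, and choose $\omega$ with $\sin^2(\omega/2)=1/n$. Workers receive reward zero. Group $j$ receives $(1+h_j)/2$, where

$$(h_1,h_2,h_3,h_4)=(\cos\omega X,\ \sin\omega X,\ -\cos\omega X,\ -\sin\omega X).$$

In problem $j$, group $j$ is adversarial, so $r$ equals a constant minus $fh_j/(2(N-f))$. The learner's observations, and hence its output, have the same law in all four problems.

Fix a policy and write $p_i=\Pr(a^i=1)$. With $\Delta=\mathbb E[r\mid a^i=1]-\mathbb E[r\mid a^i=0]$, worker $i$ contributes $\max\{(1-p_i)\Delta,-p_i\Delta\}$ to (3). Its contributions in two problems with opposite signs add up to $|\Delta|$. Its contributions in all four problems therefore add up to at least $f|\zeta_i|/(2N)$, where

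$$\zeta_i=\mathbb E[e^{\mathrm i\omega X}\mid a^i=1]-\mathbb E[e^{\mathrm i\omega X}\mid a^i=0]=(e^{\mathrm i\omega}-1)\prod_{l\ne i}(1-p_l+p_le^{\mathrm i\omega}).$$

We have $|e^{\mathrm i\omega}-1|=2/\sqrt n$ and $|1-p+pe^{\mathrm i\omega}|^2=1-4p(1-p)/n\ge1-1/n$. Thus, $|\zeta_i|\ge2/\sqrt{en}$.

For every policy, the average of the four gaps is at least $f\sqrt n/(4N\sqrt e)\ge f/(10\sqrt N)$. Taking the expectation over $\hat\pi$ proves the claim. ∎

Theorems 2 and 3 identify the optimal gap as $\Theta(f/\sqrt N)$. However, $J$ varies by only $O(f/N)$ in the problems just constructed. The next theorem shows that the return itself is lost at the square-root rate.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $C\ge24$, $T\ge2$, $f\le N/48$, and $\log T\le c\min\{f,N/\log N\}$. For every learner that makes $T$ trials, there is a $C$-gradient-dominated problem with at most $f$ passive adversaries on which

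$$\mathbb E[J^*-J(\hat\pi)]\ge c\,\min\Big\{1,\ \frac{Cf}{\sqrt{N\log N\log T}}\Big\}.$$

*Proof.* A few cooperative agents will have rewards that are small in the team average but steep, and that guide the team toward a large hidden reward. The adversaries cancel this guidance. They do so in a way that leaves exponentially many explanations of the data.

*Agents.* Set

$$m=\lceil32\log(6T+6)\rceil,\quad n=\Big\lfloor\frac N{4m}\Big\rfloor,\quad\nu=\Big\lfloor\frac fm\Big\rfloor,\quad w=\lceil\sqrt{6n\log N}\rceil,\quad W=12w.$$

For sufficiently small $c$, the hypotheses ensure $\nu\ge1$ and $n\ge6W>0$. Choose the following disjoint sets of agents:

- $m$ blocks of $n$ *workers*, where $X_k$ denotes the sum of the actions in block $k$;
- $m$ *key agents*;
- $24m$ groups of $\nu$ *guides*, indexed by $(k,j,\pm)$ with $1\le k\le m$ and $0\le j\le11$.

These sets contain at most $N/4+f+24f\le N$ agents. The number $N_0$ of agents that are not guides is at least $N/2$. Only the actions of workers and key agents have any effect.

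The hidden data are independent uniform indices $j_1,\dots,j_m\in\{0,\dots,11\}$ and an independent uniform string $u\in\{0,1\}^m$. The adversaries are the groups $(k,j_k,+)$. Hence, $|\mathcal N^-|=m\nu\le f$, whatever the hidden data.

*Rewards.* Define centers $\xi_j=\lceil n/3\rceil+jw\in[n/3,2n/3]$ and the sawtooth functions

$$x_{k,j}=|X_k-\xi_j|\bmod W\in\{0,\dots,W-1\},\qquad x_k=x_{k,j_k}.$$

Let $n_+$ count the blocks with $x_k<w$, and let $n_-$ count those with $x_k\ge W-w$. Put

$$D=\begin{cases}+1,&n_+\ge3m/8\text{ and }n_+\ge n_-,\\-1,&n_-\ge3m/8\text{ and }n_->n_+,\\0,&\text{otherwise.}\end{cases}$$

Then $D$ is nonincreasing in each $x_k$. Let $\ell$ be the fraction of key agents whose actions agree with $u$, and define

$$\chi=\min\{1,4(1-\ell)\},\qquad R=\operatorname{median}\{\ell,\ \tfrac34+D,\ \ell+\tfrac12\}\in[0,\tfrac32].$$

The function $R$ is nondecreasing in $\ell$ and $D$. It equals $\ell+1/2$ when $D=1$ and $\ell$ when $D=-1$. Finally, let

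$$\mu=\frac\nu{|\mathcal N^+|},\qquad\lambda=\min\Big\{\frac14,\ \frac{C\mu mn}{72W}\Big\}.$$

The rewards, all of which lie in $[0,1]$, are as follows.

| Agents | Reward |
|---|---|
| guides $(k,j,+)$ | $\chi\,x_{k,j}/W$ |
| guides $(k,j,-)$ | $1-\chi\,x_{k,j}/W$ |
| all others | $1-\lambda\,\chi\,(2-R)\,\lvert\mathcal N^+\rvert/N_0$ |

The rewards of opposite guide groups add up to a constant. In the cooperative average, only the groups $(k,j_k,-)$ are unpaired. Therefore, for a constant $r^*$,

$$r=r^*-\chi F,\qquad F=\frac\mu W\sum_kx_k+\lambda(2-R).$$

We have $\mu m\le1/47$ and $Cn/(72W)\ge2$, so $\mu m\le\lambda$. It follows that $\lambda/2\le F\le3\lambda$. Since $\ell=1$ gives $\chi=0$, we obtain $J^*=r^*$ and

$$J^*-J(\pi)\le3\lambda\,\mathbb E\chi.\tag{8}$$

It remains to establish two facts:

1. **Lemma 5:** every choice of hidden data gives a $C$-gradient-dominated problem.
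2. **Lemma 6:** a trial is very unlikely to reveal anything about the hidden data.

**Lemma 5.** Inequality (1) holds for every product policy $\pi$.

*Proof.* Let $\Omega_k$ be the event $|X_k-\mathbb EX_k|<w/2$. Hoeffding's inequality gives

$$\Pr(\Omega_k^c)\le2e^{-w^2/(2n)}\le N^{-2}.$$

Call block $k$ *sloped* if $|\mathbb EX_k-\xi_{j_k}|$ has distance at least $w/2$ from $W\mathbb Z$. Each term of (3) is nonnegative, so we may bound $G$ from below by choosing deviations for some of the agents. Note also that $\ell$ and $\chi$ are independent of the workers' actions.

*Case 1: at least $m/4$ blocks are sloped.* Consider a sloped block with $\mathbb EX_k<\xi_{j_k}$, and let each of its workers deviate to action $1$.

On $\Omega_k$, we have $X_k<\xi_{j_k}$ and $x_k\ge1$. At least $n/3$ workers in the block then play $0$. Switching any one of them lowers $x_k$ by one and does not lower $R$, so it raises $r$ by at least $\chi\mu/W$. Outside $\Omega_k$, a switch lowers $r$ by at most $3\lambda\chi\le3\chi/4$.

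The block thus contributes to (3) at least

$$n\,\mathbb E\chi\Big[(1-N^{-2})\frac\mu{3W}-\frac34N^{-2}\Big]\ge n\,\mathbb E\chi\Big[\frac\mu{3W}-N^{-2}\Big]\ge\frac{n\mu}{6W}\,\mathbb E\chi.$$

The last step uses $\mu\ge1/N$ and $6W\le N$. If $\mathbb EX_k>\xi_{j_k}$, deviations to action $0$ give the same bound. Summing over the sloped blocks,

$$G(\pi)\ge\frac{\mu mn}{24W}\,\mathbb E\chi\ge\frac{3\lambda}C\,\mathbb E\chi.$$

*Case 2: fewer than $m/4$ blocks are sloped.* If block $k$ is not sloped, then on $\Omega_k$ the number $|X_k-\xi_{j_k}|$ has distance less than $w$ from $W\mathbb Z$. The block is then counted in $n_+$ or $n_-$. On $\bigcap_k\Omega_k$, we therefore have $n_++n_->3m/4$, which forces $D\ne0$. Hence, $\Pr(D\ne0)\ge1-m/N^2\ge1/2$.

Let each key agent deviate to its entry of $u$. Correcting one wrong action raises $\ell$ by $1/m$ and changes $(\chi,F)$ to $(\chi',F')$, where $\chi'\le\chi$ and $F'\le F$. The gain is

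$$\chi(F-F')+(\chi-\chi')F'\ge0.$$

If $D\ne0$ and $\ell<3/4$, the first term equals $\lambda/m$. If $\ell\ge3/4$, the second term is at least $(4/m)(\lambda/2)$. There are $m(1-\ell)$ wrong actions, and $1-\ell\ge\chi/4$. By the independence of $D$ and $\ell$,

$$G(\pi)\ge\lambda\Pr(D\ne0)\,\mathbb E(1-\ell)\ge\frac\lambda8\,\mathbb E\chi\ge\frac{3\lambda}C\,\mathbb E\chi.$$

In both cases, (1) follows from (8). ∎

**Lemma 6.** Call a joint action *silent* if $D=0$ and $1/4\le\ell\le3/4$. Over the hidden data, any fixed joint action fails to be silent with probability at most $1/(2T+2)$.

*Proof.* Block $k$ is counted in $n_+$ or $n_-$ only if $X_k-\xi_{j_k}$ is within distance $w$ of $W\mathbb Z$. The twelve centers are equally spaced modulo $W$, so this holds for at most three values of $j_k$. These events are independent across blocks and each has probability at most $1/4$.

Since $D\ne0$ requires $n_++n_-\ge3m/8$, Hoeffding's inequality gives $\Pr(D\ne0)\le e^{-m/32}$. It also gives $\Pr(|\ell-1/2|>1/4)\le2e^{-m/8}$. The sum is at most $3e^{-m/32}\le1/(2T+2)$. ∎

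We can now complete the proof of Theorem 4. At a silent action, $\chi=1$ and $R=3/4$. Substituting these two values into the table defines *reference rewards* for all $N$ agents that do not depend on the hidden data.

Run the learner on the reference rewards, and draw one further joint action from its output. The resulting $T+1$ actions are independent of the hidden data. By Lemma 6, all of them are silent with probability at least $1/2$.

On that event, a run on the true rewards with the same internal randomness produces the same $T+1$ actions. The last of them has $r^*-r=F\ge\lambda$. Since $r^*-r\ge0$ everywhere, the expected loss averaged over the hidden data is at least $\lambda/2$. Some fixed choice of the data attains this bound.

Finally, $\mu m\ge f/(2N)$, $n\ge N/(8m)$, $W\le24\sqrt{6n\log N}$, and $m=O(\log T)$. Thus, $\lambda$ is at least an absolute constant times $\min\{1,Cf/\sqrt{N\log N\log T}\}$. ∎

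**Corollary (breakdown point).** Fix $\gamma$, $M\ge2$, and $C\ge24$. Consider the $C$-gradient-dominated problems with $\kappa=0$ as $N\to\infty$.

1. If $f=o(\sqrt N)$, Algorithm 1 has vanishing loss with polynomially many samples and private rewards on every $(2f+1)$-connected network as in Section III-A.
2. If $f/(\sqrt N\log N)\to\infty$, every learner with polynomially many samples has worst-case loss at least $c$.
3. If $f\ge N^{1/2+\delta}$ with $0<\delta<1/2$, a worst-case loss below $c$ requires more than $\exp(N^{2\delta}/\log N)$ samples.

*Proof.* The first statement is Theorem 2 with $\beta=4\max\{f,1\}/N$. The other two follow from Theorem 4, applied with $\min\{f,\lfloor N/48\rfloor\}$ adversaries. ∎

**Remark.** Theorem 4 needs a limit on $T$. Against passive adversaries, trying all joint actions and maximizing the average report gives a loss of at most $2f/N$. Conversely, its proof allows the output to be any distribution over joint actions, so correlated policies do not help.

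## IV. Numerical example

We evaluate the theorems on a problem that requires no coordination. There is one state, $\gamma=0$, and each cooperative agent receives $r^i=(1-a^i)/5$. Thus, $J^*=0.2$, the team is weakly coupled, and (1) holds with $C=1$. Let $N=10^6$, $f=1$, and $B=\infty$. The values below are proved bounds rather than simulation results.

| Actor | Adversary | Cooperative return |
|---|---|---|
| Standard actor (4) | reports a constant | tends to $0.2$ |
| Standard actor (4) | attacks as in Theorem 1 | tends to $0$ |
| Algorithm 1 | sends arbitrary messages | at least $0.188$ in expectation |

The first row follows from the martingale argument in Theorem 1, with drift $-\alpha_tp^i(1-p^i)/(5N)$. The last row uses the loss bound $8\sqrt2\,f/\sqrt N<0.012$.

Trimming the reported rewards does not stop the attack. Suppose that two of the cooperative agents instead have constant rewards $0$ and $1$. Discarding the largest and smallest reports then subtracts exactly one from their sum. The trimmed mean is an increasing affine function of the mean, and the proof of Theorem 1 applies with a rescaled step size.

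## V. Conclusion and future work

We answered the resilience question of [2] quantitatively. For a fixed horizon and policy size, the best achievable stationarity gap under $f$ adversaries is $\Theta(f/\sqrt N)$. In gradient-dominated problems, sample-efficient learning survives $o(\sqrt N)$ adversaries and fails beyond order $\sqrt N\log N$, although consensus remains possible for all $f<N/3$. The optimal order is attained with private rewards, whereas the standard actor can be captured by one adversary even under perfect consensus.

Several questions remain. The bounds on the loss differ by a logarithmic factor, and we did not optimize the sample size or the dependence on $H$ and $M$. Our positive result is episodic, uses policy tables, and limits the physical effect of changing adversarial policies. The hard instances rely on rewards that depend on many agents, so it would be valuable to identify the known interaction structures that restore tolerance to a constant fraction of adversaries.
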